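\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[The M/M/$r$ queue with random resetting]{A short derivation of the stationary distribution of the M/M/$r$ queue with random resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Huang, Pang, Stuhl and Suhov for the stationary distribution of the M/M/$r$ queue with Poisson resetting to the empty state. The proof covers every $r\ge1$ and all positive arrival, service and resetting rates. We compare the queue with the M/M/$\infty$ queue with resetting, whose stationary distribution is a Poisson mixture. The two queues share their first $r$ cut equations. Consequently, on the states $0,\dots,r$, their distributions differ by a multiple of the Taylor coefficients of one elementary function, and the geometric tail determines the multiple. Cut equations also yield the same authors' formula for the M/M/1+M queue with positive service, abandonment and resetting rates.
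\end{abstract}

\maketitle

\section{Introduction}

This paper concerns Markovian queues that lose all their jobs at the points of an independent Poisson process. Such a queue is stable at any load. However, the jumps to zero destroy the birth--death structure, so detailed balance no longer gives its stationary distribution.

Our main subject is the M/M/$r$ queue with positive arrival, service and resetting rates. Huang, Pang, Stuhl and Suhov \cite[Theorem 2.1]{HPSS} express its stationary distribution through integrals $A_k$ and finite sums $C_k$; see Theorem~\ref{thm-MMr} below. They verify the formula by substituting it into the balance equations. The verification needs a three-term recursion for $A_k$, the same recursion for $C_k$, a discrete Wronskian identity, an induction for positivity, and a proof that the total mass is one.

We derive the formula without any of these five ingredients. With infinitely many servers, the number of jobs is Poisson given the time since the last resetting. This explains $A_k$. The flow equation across the cut between $k$ and $k+1$ is the same for $r$ servers as for infinitely many, provided $k<r$. Subtracting the two versions leaves the coefficient form of the differential equation
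\[
f'(z)=\Big(\theta+\frac{\gamma}{1-z}\Big)f(z),
\]
where $\theta$ and $\gamma$ are the scaled arrival and resetting rates. Its solution $e^{\theta z}(1-z)^{-\gamma}$ explains $C_k$. One constant remains, and it is fixed by the geometric tail.

We then apply cut equations to the other Markovian model of \cite{HPSS}, the M/M/1+M queue. That part is not used in the main proof. The non-Markovian models of \cite{HPSS} are not considered here.

\medskip
{\it A review of the literature.}
Resettings are also called catastrophes or disasters. Under the first name, the queues with one, two and infinitely many servers were solved in \cite{KA}, \cite{KM} and \cite{Bura}. Li and Zhang \cite{LZ} allow any finite number of servers and batch arrivals, and describe the boundary probabilities through a finite linear system. Conditioning on the last catastrophe is a standard device; see \cite{Kyr,EF} and \cite[Section 5]{DGNR}. It identifies the stationary distribution with a multiple of the Laplace transform of the transient distribution without catastrophes.

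Theorem~\ref{thm-MMr} is therefore implicit, in other forms, in work on the transient M/M/$r$ queue. Karlin and McGregor \cite{KMcG} studied that queue by spectral methods. Saaty \cite{Saaty} computed the Laplace transform, and Jackson and Henderson \cite{JH} simplified his expression. The closest formula that we know is due to Knessl and van Leeuwaarden \cite[Corollary 3]{KvL}. They solve the model with abandonment by contour integrals, Wronskians and a Green's function, and reach the M/M/$r$ queue by a saddle-point limit. Our comparison of proofs is with \cite{HPSS} and \cite{KvL}; for \cite{KMcG,Saaty,JH} we rely on the account in \cite{KvL} and the abstract of \cite{JH}.

The individual tools below are known. Cut equations are classical \cite{Kelly}, as is the choice of the decaying root in the tail. The function $e^{\theta z}(1-z)^{-\gamma}$ and its coefficients appear in \cite[(2.11)--(2.13)]{KvL}, and the splitting into an infinite-server term and a correction can be recognized in Corollaries 2 and 3 there. The Poisson mixture for the M/M/$\infty$ queue is obtained in \cite[Remark 3.1]{HPSS} as a consequence of the M/M/1+M formula. Our contribution is to start from this mixture and subtract cut equations, which removes the need to construct and check solutions of a three-term recursion with variable coefficients.

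\medskip
{\it Organization of the paper.}
Section~\ref{sec-MMr} contains the main proof and some performance measures. Section~\ref{sec-MM1M} treats the M/M/1+M queue, and Section~\ref{sec-concl} comments on the scope of the comparison argument.

\section{The M/M/$r$ queue with random resetting}\label{sec-MMr}

Fix $\lambda,\mu,\kappa>0$. The number of jobs $X(t)$ is a continuous-time Markov chain on $\mathbb Z_+$ with transitions
\[
\begin{array}{llll}
i\to i+1 & \text{at rate } \lambda, & i\ge0 & \text{(arrival)},\\
i\to i-1 & \text{at rate } (i\wedge r)\mu, & i\ge1 & \text{(departure)},\\
i\to 0 & \text{at rate } \kappa, & i\ge1 & \text{(resetting)},
\end{array}
\]
where $i\wedge r=\min\{i,r\}$. Put
\[
\theta:=\lambda/\mu,\qquad \gamma:=\kappa/\mu,
\]
and take $1/\mu$ as the unit of time. The chain is irreducible. It does not explode, because arrivals are Poisson and every other jump removes a job. We recall two standard facts, both valid for $1\le r\le\infty$.

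\smallskip
{\it The last resetting.}
Generate the resettings by an independent Poisson clock of rate $\gamma$, whose rings in state $0$ have no effect. Let $Y$ be the queue without resetting, started empty. Conditioning on the time $u$ since the last ring gives, for any initial distribution,
\[
\PP(X(t)=k)=\int_0^t\gamma e^{-\gamma u}\,\PP(Y(u)=k)\,du+\PP\big(X(t)=k,\ \text{no ring in }[0,t]\big).
\]
The last term is at most $e^{-\gamma t}$. Hence the law of $X(t)$ always converges to the probability distribution
\begin{equation}\label{last}
\pi_k=\int_0^\infty\gamma e^{-\gamma u}\,\PP(Y(u)=k)\,du,\qquad k\ge0,
\end{equation}
which is therefore the unique stationary distribution.

\smallskip
{\it The cut equations.}
For an irreducible non-explosive chain, a probability vector is stationary if and only if it solves the balance equations \cite[Section 3.5]{Norris}. Adding the balance equations of the states $0,\dots,k$ equates the flows out of and into this set:
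\begin{equation}\label{cut}
\theta\pi_k=\big((k+1)\wedge r\big)\pi_{k+1}+\gamma\,(1-\pi_0-\dots-\pi_k),\qquad k\ge0.
\end{equation}

\subsection{Stationary distribution}

Write $(x)_l=x(x+1)\cdots(x+l-1)$, with $(x)_0=1$.

\begin{theorem}[{\cite[Theorem 2.1]{HPSS}}]\label{thm-MMr}
Let $r\ge1$ be an integer and let $\lambda,\mu,\kappa>0$. The unique stationary distribution of $X$ is
\begin{align}
\pi_k&=\frac{\theta^k}{k!}\big(A_k-L_{r-1,r}\,C_k\big), &&0\le k\le r-1,\label{head}\\
\pi_k&=\alpha^{k-r+1}\pi_{r-1}, &&k\ge r,\label{tail}
\end{align}
where
\[
A_k=\int_0^1\gamma(1-s)^{\gamma-1}s^ke^{-\theta s}\,ds,\qquad
C_k=\sum_{l=0}^k\binom kl(\gamma)_l\,\theta^{-l},
\]
\[
\alpha=\frac{r+\theta+\gamma-\sqrt{(r+\theta+\gamma)^2-4\theta r}}{2r},\qquad
L_{r-1,r}=\frac{\theta A_r-r\alpha A_{r-1}}{\theta C_r-r\alpha C_{r-1}}.
\]
\end{theorem}

\begin{proof}
{\it Step 1: infinitely many servers.}
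Let $p$ be the stationary distribution for $r=\infty$, with the same $\theta$ and $\gamma$. In this case a job that enters $Y$ at time $v$ is still present at time $u\ge v$ with probability $e^{-(u-v)}$, independently of the other jobs. By thinning, $Y(u)$ is Poisson with mean $\theta(1-e^{-u})$. The substitution $s=1-e^{-u}$ in \eqref{last} gives
\[
p_k=\int_0^1\gamma(1-s)^{\gamma-1}\,\frac{(\theta s)^k}{k!}e^{-\theta s}\,ds=\frac{\theta^k}{k!}A_k.
\]

{\it Step 2: subtraction.}
For $k<r$, equation \eqref{cut} is the same for $p$ as for $\pi$. So $d_k:=p_k-\pi_k$ satisfies
\begin{equation}\label{diff}
(k+1)d_{k+1}=\theta d_k+\gamma\,(d_0+\dots+d_k),\qquad 0\le k<r.
\end{equation}
These equations determine $d_1,\dots,d_r$ from $d_0$. The Taylor coefficients $f_k$ of $f(z)=e^{\theta z}(1-z)^{-\gamma}$ satisfy them too, because $f'=\theta f+\gamma f/(1-z)$. Since $f_0=1$, we get $d_k=d_0f_k$ for $0\le k\le r$. Multiplying the exponential and binomial series,
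\[
f_k=\sum_{l=0}^k\frac{\theta^{k-l}}{(k-l)!}\,\frac{(\gamma)_l}{l!}=\frac{\theta^k}{k!}C_k.
\]
Therefore
\begin{equation}\label{form}
\pi_k=\frac{\theta^k}{k!}\big(A_k-d_0C_k\big),\qquad 0\le k\le r.
\end{equation}

{\it Step 3: the tail and the constant.}
The balance equation of a state $k\ge r$ is
\[
r\pi_{k+1}-(r+\theta+\gamma)\pi_k+\theta\pi_{k-1}=0.
\]
The polynomial $rx^2-(r+\theta+\gamma)x+\theta$ is positive at $0$ and negative at $1$, so its roots are $\alpha\in(0,1)$ and some $\beta>1$. Thus $\pi_k=a\alpha^k+b\beta^k$ for $k\ge r-1$, and $b=0$ because $\pi$ is bounded. This proves \eqref{tail}. In particular $\pi_r=\alpha\pi_{r-1}$, which by \eqref{form} reads
\[
\theta\,(A_r-d_0C_r)=r\alpha\,(A_{r-1}-d_0C_{r-1}).
\]
Here $\theta=r\alpha\beta>r\alpha$, and $C_r\ge C_{r-1}>0$ by termwise comparison. So $\theta C_r-r\alpha C_{r-1}>0$, and solving gives $d_0=L_{r-1,r}$. Now \eqref{form} yields \eqref{head}.
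\end{proof}

\begin{remark}
The sequence $\pi$ is a probability distribution from the outset, so the positivity and normalization of \eqref{head}--\eqref{tail} need no separate argument. The proof also gives the constant a meaning: $L_{r-1,r}=p_0-\pi_0$. It is the change in the probability of an empty system when the $r$ servers are replaced by infinitely many.
\end{remark}

\subsection{Performance measures}

We keep the assumptions of Theorem~\ref{thm-MMr} and let $X$ have law $\pi$.

\subsubsection{Delay probability and expected queue length}
As in \cite[Section 2.2]{HPSS}, summing \eqref{tail} gives
\[
P_{\rm delay}:=\PP(X\ge r)=\frac{\alpha\,\pi_{r-1}}{1-\alpha},\qquad
L_{\rm queue}:=\EE[(X-r)^+]=\frac{\alpha^2\,\pi_{r-1}}{(1-\alpha)^2}.
\]

\subsubsection{Expected number in the system}
Summing \eqref{cut} over $k\ge0$ gives $\theta=\EE[X\wedge r]+\gamma\,\EE[X]$. Since $\EE[X\wedge r]=\EE[X]-L_{\rm queue}$,
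\[
L_{\rm system}:=\EE[X]=\frac{\theta+L_{\rm queue}}{1+\gamma}.
\]
This replaces the generating-function calculation in \cite[Section 2.2.3]{HPSS}.

\section{The M/M/1+M queue with random resetting}\label{sec-MM1M}

Now there is one server, and each waiting job abandons at rate $\nu>0$. The departure rate in state $i\ge1$ becomes $\mu+(i-1)\nu$, while arrivals and resettings are unchanged. In this section the unit of time is $1/\nu$, and
\[
\theta:=\lambda/\nu,\qquad \gamma:=\kappa/\nu,\qquad \eta:=\mu/\nu.
\]

\begin{theorem}[{\cite[Theorem 3.2]{HPSS}}]
Let $\lambda\ge0$ and $\mu,\nu,\kappa>0$. The unique stationary distribution of this chain is
\[
\pi_k=\frac{\theta^k}{(\eta)_k}\,\frac{\gamma B_k}{(\gamma+\theta)B_0-\theta B_1},\quad k\ge0,
\qquad\text{where}\quad
B_k=\int_0^1\gamma(1-s)^{\gamma-1}s^{\eta-1+k}e^{-\theta s}\,ds.
\]
\end{theorem}

\begin{proof}
For $\lambda=0$ both sides are the unit mass at $0$, so let $\lambda>0$. As in Section~\ref{sec-MMr}, there is a unique stationary distribution. Put
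\[
g_k(s)=\frac{\theta^k}{(\eta)_k}s^{\eta-1+k}e^{-\theta s},\qquad
x_k=\int_0^1\gamma(1-s)^{\gamma-1}g_k(s)\,ds=\frac{\theta^k}{(\eta)_k}B_k.
\]
The $x_k$ are positive and summable, since $0<B_k\le B_0<\infty$. For $j\ge1$ we have $g_j(0)=0$ and $g_j'=\theta(g_{j-1}-g_j)$, so integration by parts gives
\[
x_j=\theta\int_0^1(1-s)^\gamma\big(g_{j-1}(s)-g_j(s)\big)\,ds.
\]
The sum over $k<j\le n$ telescopes, and the term containing $g_n$ has absolute value at most $\theta x_n/\gamma$, which tends to $0$. Using $\theta s\,g_k(s)=(\eta+k)g_{k+1}(s)$, we obtain
\[
\gamma\sum_{j>k}x_j=\int_0^1\gamma(1-s)^{\gamma-1}(\theta-\theta s)\,g_k(s)\,ds=\theta x_k-(\eta+k)x_{k+1},\qquad k\ge0.
\]
These are the cut equations of the chain. The first of them and their successive differences are the balance equations, so $\pi_k=x_k/\sum_jx_j$. Finally, the case $k=0$ gives $\gamma\sum_{j\ge0}x_j=(\gamma+\theta)B_0-\theta B_1$.
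\end{proof}

\section{Concluding Remarks}\label{sec-concl}

Steps 1 and 2 in the proof of Theorem~\ref{thm-MMr} do not use the departure rates of $X$ in the states above $r$. Hence \eqref{form} remains true when those rates are replaced by arbitrary positive numbers, as in the M/M/$r$+M queue with resetting. On the states $0,\dots,r$, such a change affects the stationary distribution only through the single number $d_0=p_0-\pi_0$.

\begin{thebibliography}{99}

\bibitem{Bura} G.~S. Bura. Transient solution of an M/M/$\infty$ queue with catastrophes. {\it Comm. Statist. Theory Methods} 48 (2019), 3439--3450.

\bibitem{DGNR} A. Di Crescenzo, V. Giorno, A.~G. Nobile and L.~M. Ricciardi. On the first-visit-time problem for birth and death processes with catastrophes. arXiv:math/0307206 (2003).

\bibitem{EF} A. Economou and D. Fakinos. A continuous-time Markov chain under the influence of a regulating point process and applications in stochastic models with catastrophes. {\it European J. Oper. Res.} 149 (2003), 625--640.

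\bibitem{HPSS} D. Huang, G. Pang, I. Stuhl and Y. Suhov. Queueing models with random resetting. arXiv:2505.00198 (2025). Numbering follows the version dated August 2026.

\bibitem{JH} R.~R.~P. Jackson and J.~C. Henderson. The time-dependent solution to the many-server Poisson queue. {\it Oper. Res.} 14 (1966), 720--722.

\bibitem{KMcG} S. Karlin and J. McGregor. Many server queueing processes with Poisson input and exponential service times. {\it Pacific J. Math.} 8 (1958), 87--118.

\bibitem{Kelly} F.~P. Kelly. {\it Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{KvL} C. Knessl and J.~S.~H. van Leeuwaarden. Transient analysis of the Erlang A model. {\it Math. Methods Oper. Res.} 82 (2015), 143--173. Numbering follows arXiv:1412.2982.

\bibitem{KA} B. Krishna Kumar and D. Arivudainambi. Transient solution of an M/M/1 queue with catastrophes. {\it Comput. Math. Appl.} 40 (2000), 1233--1240.

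\bibitem{KM} B. Krishna Kumar and S. Pavai Madheswari. Transient behaviour of the M/M/2 queue with catastrophes. {\it Statistica} 62 (2002), 129--136.

\bibitem{Kyr} E.~G. Kyriakidis. Stationary probabilities for a simple immigration-birth-death process under the influence of total catastrophes. {\it Statist. Probab. Lett.} 20 (1994), 239--240.

\bibitem{LZ} J. Li and L. Zhang. The $M^X/M/c$ queue with state-dependent control at idle time and catastrophes. arXiv:1512.05033 (2015).

\bibitem{Norris} J.~R. Norris. {\it Markov Chains}. Cambridge University Press, 1997.

\bibitem{Saaty} T.~L. Saaty. Time-dependent solution of the many-server Poisson queue. {\it Oper. Res.} 8 (1960), 755--772.

\end{thebibliography}

\end{document}
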